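# Blockwise Proximal Monte Carlo Samplers for the Covid19 Reproduction Number: Exact Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fort, Pascal, Abry and Pustelnik introduced the samplers `PGdec` and `PGdual` to compute credibility intervals for the Covid19 reproduction number. They proved a law of large numbers, without a rate. We prove a total variation rate under the same assumptions, and we show that it is attained on their posterior distribution. If $z$ is the smallest positive daily count, the distance to equilibrium after $n$ iterations has exact order $(\ln n)^{-(z+1)/2}$. This holds for all initial points, step sizes and covariance matrices, and also for the Gibbs versions of the samplers. For Langevin covariance matrices we identify the leading constant. The Monte Carlo errors of averages and quantiles, rescaled by this rate, then converge in probability to explicit deterministic limits, so the central limit theorem fails. Finally, truncating one ratio in the gradient gives geometric ergodicity and a central limit theorem for the credibility intervals.

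## I. Introduction

**Context.** In [1], credibility intervals for the reproduction number are obtained from a posterior distribution that combines a Poisson likelihood with $L^1$ penalties. It is sampled by Metropolis–Hastings algorithms whose proposals are centered at blockwise proximal-gradient steps. The convergence theorem of [1, Section III-E] states that the target is the unique invariant distribution, and that a strong law of large numbers holds from every initial point. It does not give the size of the error. Nor does it cover the Gibbs version that produces the reported intervals.

**Related works.** Variants of these samplers are compared in [2], [3]. To our knowledge, no convergence rate is known for them on the Covid19 posterior. The quantitative results for composite targets in [4], [5], [6] require the smooth part of the potential to have a Lipschitz gradient, whereas the gradient of the Poisson log-likelihood explodes at the boundary of the support.

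It is classical that geometric ergodicity fails when the rejection probability is not bounded away from one [7], and that large gradients can cause this in Langevin algorithms [8], [9]. Sticking near a boundary is illustrated numerically in [10]. General tools exist for lower bounds on convergence rates [11], for subgeometric upper bounds [12], and for disproving central limit theorems [13], [14]. We know of no earlier result giving the exact rate, or the limit of the Monte Carlo error, for a Langevin-type sampler with a boundary singularity.

Truncation of the drift goes back to [8]; see also [15]. Our analysis of the truncated samplers adapts the smoothing method of Andrieu and Power [16].

**Goals, contributions and outline.** We aim to replace the qualitative theorem of [1] by a sharp quantitative one. Section II recalls the samplers and the model. Section III contains three results:

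- Theorem 1 gives a rate for every target covered by [1].
- Theorem 2, the main result, gives the exact asymptotics on the Covid19 posterior, Gibbs versions included. It also shows that Theorem 1 is sharp.
- Theorem 5 shows that a truncation makes all these samplers geometrically ergodic.

Section IV draws the consequences for credibility intervals. Complete proofs are in the Supplementary material.

**Notations.** $|\cdot|$ is the Euclidean norm, $e_t$ is a canonical basis vector, and $\mathbf 1$ is the vector of ones. For probability measures, $\|\rho-\rho'\|:=\sup_A|\rho(A)-\rho'(A)|$. A density and its measure share the same symbol, and $\rho(h):=\int h\,d\rho$. For a chain $(\theta^n)$ with kernel $P$ and invariant distribution $\pi$, set
$$\mathrm{TV}_n(x):=\|\delta_xP^n-\pi\|,\qquad S_Nh:=\frac1N\sum_{n=1}^Nh(\theta^n).$$
The sequence $\mathrm{TV}_n(x)$ is nonincreasing. The positive constants $c,C$ depend on the target and the sampler and may change from line to line. The constant $C_x$ may also depend on the initial point $x$.

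## II. Samplers and Bayesian model

### A. Blockwise proximal samplers

**A1.** The target is a probability density $\pi\propto e^{-f-g}\mathbb 1_{\mathcal D}$ on $\mathbb R^d$, with $f$, $g$ and $\nabla f$ defined and finite on $\mathcal D$. The variable splits into blocks $\theta_j$, and $g(\theta)=\sum_j\sum_i g_{i,j}(\mathbf A_{i,j}\theta_j)$ with each $g_{i,j}$ proper, convex and lower semi-continuous.

Fix step sizes $\gamma_j>0$ and positive definite matrices $\mathbf C_{i,j}$. For block $j$, the samplers of [1] draw $i$ uniformly and propose a Gaussian point with covariance $\mathbf C_{i,j}$ and mean
$$
\begin{aligned}
\texttt{PGdec}:&\quad \mathrm{prox}_{\gamma_jg_{i,j}(\mathbf A_{i,j}\cdot)}\big(\theta_j-\gamma_j\nabla_jf(\theta)\big),\\
\texttt{PGdual}:&\quad \bar{\mathbf A}_{i,j}^{-1}\,\mathrm{prox}_{\gamma_j\bar g_{i,j}}\big(\bar{\mathbf A}_{i,j}\theta_j-\gamma_j\bar{\mathbf A}_{i,j}^{-\top}\nabla_jf(\theta)\big).
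\end{aligned}\tag{1}
$$
Here $\bar{\mathbf A}_{i,j}$ is an invertible completion of $\mathbf A_{i,j}$, and $\bar g_{i,j}(\bar{\mathbf A}_{i,j}\cdot)=g_{i,j}(\mathbf A_{i,j}\cdot)$. The *preconditioner* $\mathbf\Gamma_{i,j}$ is $\gamma_j\mathbf I$ for `PGdec` and $\gamma_j\bar{\mathbf A}_{i,j}^{-1}\bar{\mathbf A}_{i,j}^{-\top}$ for `PGdual`.

The *joint* versions accept or reject all blocks together. The *Gibbs* versions do so one block at a time, in a fixed order. This gives four samplers, and $P$ denotes the kernel of one full iteration.

A *move* $m$ is one Metropolis–Hastings update with the indices $i$ fixed. It acts on a subspace $E_m$, which is $\mathbb R^d$ for a joint version and one block for a Gibbs version. Assemble $\mathbf C_m$ and $\mathbf\Gamma_m$ blockwise, with $\mathbf\Gamma_m=0$ on $E_m^\perp$, and set $\|w\|_m^2:=w^\top\mathbf C_m^{-1}w$ for $w\in E_m$. If $x+b_m(x)$ is the mean of the proposal, its density on $x+E_m$ is $q_m(x,y)\propto\exp(-\frac12\|y-x-b_m(x)\|_m^2)$. The density of accepted points and the acceptance probability are
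$$p_m(x,y):=\min\Big\{q_m(x,y),\frac{\pi(y)}{\pi(x)}q_m(y,x)\Big\},\qquad a_m(x):=\int_{x+E_m}p_m(x,y)\,dy,\tag{2}$$
with $p_m(x,y)=0$ for $y\notin\mathcal D$.

### B. The Covid19 posterior

Let $Z_1,\dots,Z_T\in\mathbb N$ be the daily counts, and let $\Phi^Z_t$ be the average of the counts before day $t$, weighted by the serial interval function. The unknown $\theta=(R,O)\in\mathbb R^{2T}$ collects reproduction numbers and outliers. Define
$$\mathcal I_t(\theta):=\Phi_t^ZR_t+O_t,\qquad \mathcal T:=\{t:Z_t>0\},$$
$$\mathcal K:=\{\theta:R_t\ge0,\ \mathcal I_t(\theta)\ge0\ \text{for all }t\}.$$
The state space $\mathcal D$ consists of the points of the cone $\mathcal K$ at which $\mathcal I_t>0$ for all $t\in\mathcal T$. On $\mathcal D$,
$$\pi(\theta)=e^{-U(\theta)}\prod_{t\in\mathcal T}\mathcal I_t(\theta)^{Z_t},\qquad U:=\sum_{t=1}^T\mathcal I_t+\lambda_R\|\mathbf DR\|_1+\lambda_O\|O\|_1+\text{const},\tag{3}$$
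where $\mathbf D$ is a second difference matrix and $\lambda_R,\lambda_O>0$. The two $L^1$ terms form $g$.

**A2.** The target is (3), $\mathcal T\ne\emptyset$, and $\Phi^Z_t>0$ for all $t$. The blocks are $R$ and $O$, in this order, and the functions $g_{i,j}$ are convex and Lipschitz.

Both splittings of $g$ in [1] have the last property. Under A2, $U$ is Lipschitz and $U(\theta)\ge c|\theta|-C$ on $\mathcal K$. Hence $\pi(\theta)\le Ce^{-c|\theta|}$.

The proximity operator of an $L$-Lipschitz convex function displaces each point by at most $L$. Therefore (1) gives
$$\sup_{\mathcal D}|b_m-\mathbf\Gamma_m\eta|<\infty,\qquad \eta(\theta):=\sum_{t\in\mathcal T}\frac{Z_t}{\mathcal I_t(\theta)}\,\omega_t,\qquad \omega_t:=(\Phi^Z_te_t,\,e_t).\tag{4}$$

Our most precise statements use the Langevin choice of covariance matrices.

**A3.** $\mathbf C_{i,j}=2\mathbf\Gamma_{i,j}$ for all $i,j$.

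A3 holds for all four `PGdual` samplers run in [1], including the recommended `Gibbs PGdual O`.

## III. Convergence analysis

### A. A rate for general targets

**Theorem 1.** *Assume A1, and let $P$ be the joint version of `PGdec` or `PGdual`. Set*
$$V(\theta):=|\theta|+|\nabla f(\theta)|+\sqrt{\max\{\ln\pi(\theta),0\}}.$$
*There is $c>0$ such that, for all $x\in\mathcal D$ and $n\ge2$,*
$$\mathrm{TV}_n(x)\le C_x\Big\{\pi\big(V>c\sqrt{\ln n}\big)+n^{-1/2}\Big\}.$$

*Proof.* A minorization on the level sets of $V$ is combined with a coupling bound that needs no drift condition. See Section VI. ∎

Theorem 1 contains the convergence theorem of [1]. Uniqueness of the invariant distribution is immediate. For $h\in L^1(\pi)$, the function $x\mapsto\mathbb P_x(S_Nh\to\pi(h))$ is $P$-harmonic, and it equals one $\pi$-almost everywhere by Birkhoff's theorem. Since $\mathrm{TV}_n(x)\to0$ for every $x$, it equals one everywhere.

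### B. The exact rate for the Covid19 posterior

Set
$$z:=\min_{t\in\mathcal T}Z_t,\qquad \beta:=\frac{z+1}2,\qquad v_{m,t}:=Z_t\mathbf\Gamma_m\omega_t,$$
and, for $t\in\mathcal T$,
$$\kappa_t:=\min_m\ \min_{w\in\mathcal K\cap E_m}\ \tfrac12\max\big\{\|w-v_{m,t}\|_m^2,\ \|w\|_m^2\big\}.\tag{5}$$
The minimum is attained, and it is positive because $v_{m,t}\neq0$. Informally, a chain at a point where $\mathcal I_t$ is small waits about $\exp(\kappa_t/\mathcal I_t^2)$ iterations before it moves.

In the coordinates $(R,\mathcal I)$, which have unit Jacobian, $\mathcal K$ is an orthant. Let $\sigma_t:=dR\prod_{s\ne t}d\mathcal I_s$ be the Lebesgue measure on its facet $\{\mathcal I_t=0\}$. Let $\pi_t$ be the continuous extension of $\pi/\mathcal I_t^{Z_t}$ to $\mathcal K$. Define a finite nonzero measure on the boundary by
$$\nu:=\frac1{z+1}\sum_{t:\,Z_t=z}\kappa_t^{\beta}\,\pi_t\,\sigma_t.\tag{6}$$

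**Theorem 2.** *Assume A2. Let $P$ be any of the four samplers, started at any $x\in\mathcal D$. Let $h:\mathcal K\to\mathbb R$ be measurable, of polynomial growth, and continuous at $\nu$-almost every point.*

*(i) There is $c_\star\in(0,1]$, independent of $x$, such that*
$$c_\star^\beta\,\nu(1)\le\liminf_n\,(\ln n)^\beta\,\mathrm{TV}_n(x)\le\limsup_n\,(\ln n)^\beta\,\mathrm{TV}_n(x)\le\nu(1).$$
*Under A3 one can take $c_\star=1$, so that $\mathrm{TV}_n(x)\sim\nu(1)(\ln n)^{-\beta}$.*

*(ii) The sequence $(\ln N)^\beta(S_Nh-\pi(h))$ is bounded in probability. Under A3,*
$$(\ln N)^\beta\big(S_Nh-\pi(h)\big)\longrightarrow-\nu\big(h-\pi(h)\big)\quad\text{in probability.}$$

*(iii) Under A3, if $h$ is bounded, the stationary chain satisfies*
$$(\ln n)^\beta\,\mathrm{Cov}\big(h(\theta^0),h(\theta^n)\big)\longrightarrow\nu\big((h-\pi(h))^2\big).$$

*Proof.* Within $n$ iterations, the chain is unlikely to enter or leave a boundary layer whose width is of order $(\ln n)^{-1/2}$. It reaches equilibrium outside a wider layer of the same order. Under A3 the two widths agree to first order. See Section VII. ∎

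**Example 3.** Take `PGdec` with $\mathbf C_{i,j}=2\gamma_j\mathbf I$. Then $v_{m,t}\in\mathcal K$, and the inner minimum in (5) is attained at $w=v_{m,t}/2$. For the joint and Gibbs versions respectively,
$$\kappa_t=\frac{Z_t^2}{16}\big(\gamma_1(\Phi_t^Z)^2+\gamma_2\big),\qquad \kappa_t=\frac{Z_t^2}{16}\min\big\{\gamma_1(\Phi_t^Z)^2,\gamma_2\big\}.$$

**Remark 4.** Assume A3. For $h=\min_{t\in\mathcal T}\mathcal I_t$, the limit in (ii) is $\nu(1)\pi(h)>0$. Thus the error is larger than every negative power of $N$, and the central limit theorem fails. Independent runs share the same leading error, so their spread is asymptotically negligible compared with it. By (iii), the autocorrelations of $\mathbb 1\{R_t\le r\}$ are not summable, whatever $t$ and $r>0$.

### C. Truncated samplers

Fix $\Lambda>0$. The *truncated* samplers replace each ratio $Z_t/\mathcal I_t$ in $\nabla f$ by $\min\{Z_t/\mathcal I_t,\Lambda\}$ when computing (1). The target in (2) is unchanged.

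**Theorem 5.** *Assume A2, and let $P$ be any of the four truncated samplers, with arbitrary step sizes and covariance matrices. There is $\varrho<1$ such that, for all $h\in L^2(\pi)$, $x\in\mathcal D$ and $n\ge0$,*
$$\mathrm{Var}_\pi(Ph)\le\varrho^2\,\mathrm{Var}_\pi(h),\qquad \mathrm{TV}_n(x)\le C\pi(x)^{-1/2}\varrho^n.$$
*From every initial point, $\sqrt N(S_Nh-\pi(h))$ converges in law to $\mathcal N(0,\varsigma^2(h))$ for some $\varsigma^2(h)<\infty$.*

*Proof.* A uniform local minorization transfers the Poincaré inequality of $\pi$ to $P$. See Section VIII. ∎

**Remark 6.** Given $R$ and the other intensities, the density of $\mathcal I_t$ has a nondecreasing ratio to the Gamma density with shape $Z_t+1$ and rate $1+\lambda_O$. Hence
$$\pi\big(Z_t/\mathcal I_t>\Lambda\big)\le\frac{((1+\lambda_O)Z_t/\Lambda)^{Z_t+1}}{(Z_t+1)!}\le\Big(\frac{e(1+\lambda_O)}{\Lambda}\Big)^{Z_t+1}.$$
For $\Lambda>e(1+\lambda_O)$, the truncation therefore acts on a set whose mass is exponentially small in $z$. When all positive counts are large, we do not expect the logarithmic regime to be visible in runs of practical length. It is more relevant to data with some small positive counts.

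## IV. Credibility intervals for $R$

The marginal density $\psi_t$ of $R_t$ is continuous and positive on $(0,\infty)$. For $\alpha\in(0,1)$, let $r_\alpha$ be its quantile of order $\alpha$, and let $\hat r_{\alpha,N}$ be the empirical quantile of $R_t^1,\dots,R_t^N$. Put $h_\alpha:=\mathbb 1\{R_t\le r_\alpha\}-\alpha$.

**Corollary 7.** *Assume A2, and start from any point of $\mathcal D$.*

*(i) For the original samplers under A3,*
$$(\ln N)^\beta(\hat r_{\alpha,N}-r_\alpha)\longrightarrow\nu(h_\alpha)/\psi_t(r_\alpha)\quad\text{in probability.}$$
*If $t$ is the only day with $Z_t=z$, this limit is positive for every $\alpha$.*

*(ii) For the truncated samplers, $\sqrt N(\hat r_{\alpha,N}-r_\alpha)$ converges in law to $\mathcal N\big(0,\varsigma^2(h_\alpha)/\psi_t(r_\alpha)^2\big)$.*

*Proof.* We invert the empirical distribution function. See Section VIII. ∎

On such a day $t$, the original samplers overestimate both ends of the credibility interval with probability tending to one.

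## V. Conclusions

The convergence theorem of [1] holds with a rate, and that rate is sharp for the posterior that motivated the samplers. Its exponent depends only on the smallest positive count. Step sizes and covariance matrices affect only the constant, whereas truncation gives geometric convergence.

Two questions remain open. Without A3, we determine the order of the total variation distance but not its leading constant. We also do not track how the rate $\varrho$ in Theorem 5 depends on $T$.

---

# Supplementary material

## VI. Proof of Theorem 1

### A. Two lemmas on stationary chains

The first lemma is a variant of Kac's return time argument.

**Lemma 8.** *Let $(Y_i,B_i)_{i\ge0}$ be stationary, with $B_i\in\{0,1\}$ and*
$$\mathbb P(B_i=1\mid Y_{0:i},B_{0:i-1})\ge\varepsilon\,\mathbb 1_G(Y_i).$$
*Then, for $n\ge1$,*
$$\mathbb P(Y_0\in G,\ B_0=\dots=B_{n-1}=0)\le\frac{1+\ln n}{\varepsilon n}.$$

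*Proof.* Let $M$ count the indices $j<n$ such that $Y_j\in G$ and $B_j=\dots=B_{n-1}=0$. By stationarity, $\mathbb EM$ is at least $n$ times the left-hand side.

If $M\ge k$, there is $j<n$ such that, from time $j$ on, $Y$ makes at least $k$ visits to $G$ and $B$ vanishes at the first $k$ of them. Thus $\mathbb P(M\ge k)\le n(1-\varepsilon)^k$, and
$$\mathbb EM\le\int_0^\infty\min\{1,ne^{-\varepsilon k}\}\,dk=\frac{1+\ln n}{\varepsilon}.\qquad∎$$

**Lemma 9.** *Let $\tilde P$ be a $\pi$-invariant kernel with $\tilde P(y,\cdot)\ge s(y)\chi$, where $\chi$ is a probability measure and $s\ge0$. If $s(y)s(y')\ge\varepsilon$ on $G\times G'$, then*
$$\int_G\int_{G'}\|\delta_y\tilde P^n-\delta_{y'}\tilde P^n\|\,\pi(dy')\pi(dy)\le\frac{1+\ln n}{\varepsilon n}.$$

*Proof.* We use Nummelin's splitting [17]. At $y$, toss a coin with success probability $s(y)$. Draw the next point from $\chi$ after a success, and from the residual kernel otherwise.

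Run two independent copies. Let $Y_i$ be the pair of states, and let $B_i$ indicate that both coins succeed. Conditionally on the first double success occurring at a given time, the two copies have the same law at all later times. Hence
$$\|\delta_y\tilde P^n-\delta_{y'}\tilde P^n\|\le\mathbb P_{y,y'}(B_0=\dots=B_{n-1}=0).$$
Apply Lemma 8 to the set $G\times G'$, with initial law $\pi\otimes\pi$. ∎

### B. Detailed proof of Theorem 1

Proximity operators are 1-Lipschitz, so $|b_m|\le C(1+V)$. Let $G:=\{V\le L\}$, where $L\ge1$ is large enough that $\pi(G)\ge1/2$. As in the small set argument of [1], for $y,y'\in G$,
$$p_m(y,y')=\pi(y')\min\Big\{\frac{q_m(y,y')}{\pi(y')},\frac{q_m(y',y)}{\pi(y)}\Big\}\ge e^{-CL^2}\pi(y').$$
Lemma 9 with $\chi=\pi(\cdot\mid G)$ gives a constant $C_1$ such that
$$\int\mathrm{TV}_n(y)\,\pi(dy)\le2\pi(G^c)+e^{C_1L^2}\,\frac{1+\ln n}n.$$

The chain leaves $x$ at a geometric time with parameter $a(x)>0$, the average of the $a_m(x)$. The point it reaches is independent of that time. By (2), its density is at most $C\pi(\cdot)/(\pi(x)a(x))$. Therefore
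$$\mathrm{TV}_{2n}(x)\le(1-a(x))^n+C_x\int\mathrm{TV}_n(y)\,\pi(dy).$$
For large $n$, choose $C_1L^2=\frac14\ln n$. Monotonicity in $n$ and an adjustment of the constants complete the proof. ∎

## VII. Proof of Theorem 2

### A. Notations

Throughout, $u$ is a sufficiently large number. Define
$$H:=\max_{t\in\mathcal T}\kappa_t/\mathcal I_t^2,$$
$$\mathcal R_u:=\{\theta\in\mathcal D:\ |\theta|\le u^{1/3},\ \text{and }\mathcal I_t(\theta)<u^{-1/3}\text{ for at most one }t\in\mathcal T\},$$
$$G_u:=\mathcal R_u\cap\{H\le u\},\qquad F_u:=\mathcal R_u\cap\{H>u\},$$
$$L_u:=\{\theta\in\mathcal D:\ |\theta|+|\eta(\theta)|\le u^{1/3}\}.$$
The coordinates of $\eta$ are nonnegative and include the ratios $Z_t/\mathcal I_t$. Hence $c|\eta|^2\le H\le C|\eta|^2$, $L_u\subset G_u$, and $H\le Cu^{2/3}$ on $L_u$.

If $x\in\mathcal R_u$, $t\in\mathcal T$ and $s:=1/\mathcal I_t(x)>u^{1/3}$, then (4) gives
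$$|b_m(x)-s\,v_{m,t}|\le Cu^{1/3}.\tag{7}$$

Let $Q_m\subset E_m$ be the cube whose coordinates in $E_m$ lie in $[1,2]$. With $c_0:=\min\{1/2,\min_t\Phi^Z_t\}$, put
$$\mathcal B:=\{\theta\in\mathcal K:\ \mathcal I_t(\theta)\ge c_0\text{ for all }t\}.$$
The drifts $b_m$ are bounded on $\mathcal B$. The convex cone $\mathcal K$ contains $[0,\infty)^d$, and $\mathcal B$ contains both $\mathcal K+Q_m$ and $\mathcal K+\frac12\mathbf 1$.

### B. Estimates for one move

For $x,y\in\mathcal D$ with $y-x\in E_m$, set
$$\Delta_m(x,y):=\max\{\|y-x-b_m(x)\|_m,\ \|x-y-b_m(y)\|_m\}.$$

**Lemma 10.** *For such $x$ and $y$,*
$$\pi(x)p_m(x,y)\le Ce^{-\Delta_m(x,y)^2/2}\le Ce^{-c(|y-x|^2+|\eta(x)|^2+|\eta(y)|^2)},\tag{8}$$
$$p_m(x,y)\ge c\,e^{-C|y-x|-\Delta_m(x,y)^2/2}\quad\text{if }y\in\mathcal B.\tag{9}$$
*Consequently,*
$$c\,e^{-C|\eta(x)|^2}\le\int_{x+Q_m}p_m(x,y)\,dy\le a_m(x)\le\frac{Ce^{-c|\eta(x)|^2}}{\pi(x)}.\tag{10}$$

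*Proof.* The first inequality in (8) holds because $\pi$ is bounded.

The vector $\eta(x)+\eta(y)$ is a sum of two nonnegative vectors. Its two blocks have comparable norms, since every $\Phi_t^Z$ is positive. By the triangle inequality and (4),
$$2\Delta_m\ge\|b_m(x)+b_m(y)\|_m\ge c(|\eta(x)|+|\eta(y)|)-C.$$
Moreover $|y-x|\le C(\Delta_m+|\eta(x)|+1)$. These two bounds give the second inequality in (8).

If $y\in\mathcal B$, then $\mathcal I_t(x)/\mathcal I_t(y)\le1+C|y-x|$. As $U$ is Lipschitz, $\pi(y)/\pi(x)\ge e^{-C|y-x|}$, which proves (9).

For $y\in x+Q_m$ we have $\Delta_m\le C(1+|\eta(x)|)$. Integrating (9) and (8) gives (10). ∎

### C. The boundary layer

A sequence of functions $(h_N)$ is *admissible with limit $h$* if it has a common polynomial bound and, for $\nu$-almost every $\theta$, $h_N(\theta_N)\to h(\theta)$ whenever $\theta_N\to\theta$ in $\mathcal K$. A function as in Theorem 2 gives a constant admissible sequence.

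**Lemma 11 (mass).** *If $(h_N)$ is admissible with limit $h$ and $u=u_N\to\infty$, then*
$$u^\beta\pi(h_N\mathbb 1_{F_u})\to\nu(h),\qquad u^\beta\pi(h_N\mathbb 1_{G_u^c})\to\nu(h).$$

*Proof.* We integrate in the coordinates $(R,\mathcal I)$, using the bound $|h_N|\pi\le Ce^{-c|\theta|}\prod_{t\in\mathcal T}\mathcal I_t^{Z_t}$. It shows that $\mathcal R_u^c$ contributes $O(u^{-2(z+1)/3})=o(u^{-\beta})$.

Within $\mathcal R_u$, both $F_u$ and $G_u^c$ are the disjoint union of the layers $\{\mathcal I_t<\sqrt{\kappa_t/u}\}$, $t\in\mathcal T$. It thus suffices to integrate over each layer and add.

A layer with $Z_t>z$ contributes $O(u^{-(Z_t+1)/2})=o(u^{-\beta})$. If $Z_t=z$, substitute $\mathcal I_t=\xi\sqrt{\kappa_t/u}$. By dominated convergence, $u^\beta$ times the integral over the layer tends to
$$\kappa_t^\beta\int_0^1\xi^z\,d\xi\int h\,\pi_t\,d\sigma_t.$$
Summing over $t$ gives $\nu(h)$. ∎

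**Lemma 12 (flux).** *There is $c_\star\in(0,1]$, with $c_\star=1$ under A3, such that for every move $m$,*
$$\int_{F_u}a_m\,d\pi\le\exp(-c_\star u+Cu^{5/6}).$$

*Proof.* The volume of $F_u$ is at most $Cu^{d/3}$, and $|\eta|^2\ge cu$ on $F_u$. The general case follows from (10).

Now assume A3. Let $x\in F_u$ and $y\in\mathcal D\cap(x+E_m)$. Choose $t\in\mathcal T$ such that $s:=1/\mathcal I_t(x)$ satisfies $\kappa_ts^2>u$. Then (7) applies.

Let $\mathbf 1_m$ be the projection of $\mathbf 1$ on $E_m$. Each linear form defining $\mathcal K$ either vanishes on $E_m$ or is positive at $\mathbf 1_m$. Its value at $y-x$ is at least $-Cu^{1/3}$, because $y\in\mathcal K$ and $|x|\le u^{1/3}$. Hence, for a large constant $C_2$,
$$w:=y-x+C_2u^{1/3}\mathbf 1_m\in\mathcal K\cap E_m.$$

Since $w\in\mathcal K$, we have $w^\top\eta(y)=\sum_{r\in\mathcal T}Z_r\mathcal I_r(w)/\mathcal I_r(y)\ge0$. By A3,
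$$\|w+\mathbf\Gamma_m\eta(y)\|_m^2=\|w\|_m^2+w^\top\eta(y)+\|\mathbf\Gamma_m\eta(y)\|_m^2\ge\|w\|_m^2.$$
In words, the singular drift at $y$ cannot make the reverse proposal cheaper. Using (4), (7), and then (5) at the point $w/s$, we obtain
$$\Delta_m(x,y)\ge\max\{\|w-sv_{m,t}\|_m,\|w\|_m\}-Cu^{1/3}\ge\sqrt{2u}-Cu^{1/3}=:\Delta_0.$$

It follows that
$$\Delta_m(x,y)^2\ge(1-u^{-1})\Delta_0^2+u^{-1}\|y-x-b_m(x)\|_m^2.$$
Integrating the first bound of (8) in $y$ gives $\pi(x)a_m(x)\le Cu^{d/2}e^{-u+Cu^{5/6}}$. It remains to integrate over $F_u$. ∎

**Lemma 13 (escape).** *Let $\chi$ be uniform on $\mathbf 1+[-\frac14,\frac14]^d$. There is an integer $k_u\le C\sqrt u$ such that*
$$P^{k_u}(x,\cdot)\ge\exp(-H(x)-Cu^{5/6})\,\chi\qquad\text{for all }x\in G_u.$$

*Proof.* **Leaving the boundary.** We first show that
$$P\big(x,\ \mathcal B\cap\{|y|\le C\sqrt u\}\big)\ge\exp(-H(x)-Cu^{5/6}).\tag{11}$$
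Suppose that $\mathcal I_t(x)\ge u^{-1/3}$ for all $t\in\mathcal T$. By (10), the first move lands in $x+Q_m\subset\mathcal B$ with probability at least $e^{-Cu^{2/3}}$.

Otherwise there is one $t\in\mathcal T$ with $u^{1/3}<s:=1/\mathcal I_t(x)\le\sqrt{u/\kappa_t}$. Let $(m,w)$ attain (5). For $y\in x+sw+Q_m\subset\mathcal B$, (7) gives
$$\Delta_m(x,y)\le s\sqrt{2\kappa_t}+Cu^{1/3},\qquad |y-x|\le C\sqrt u.$$
By (9), the move $m$ lands in this cube with probability at least $\exp(-\kappa_ts^2-Cu^{5/6})$. Also $\kappa_ts^2\le H(x)$, and $m$ is selected with a fixed positive probability. This proves (11) for the joint versions.

For a Gibbs version we must also control the other move of the iteration.

- Suppose that an $R$-move precedes $m$, which happens only in the second case. Then $\pi(x)\ge e^{-Cu^{1/3}}$ and $|\eta(x)|\ge u^{1/3}$. By (10), that move is rejected with probability at least $1/2$.
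- Suppose that an $O$-move follows the landing in $\mathcal B$. By (10), with probability at least $c$ it makes a bounded step and stays in $\mathcal B$.

Thus (11) holds in all cases.

**Reaching a fixed cube.** From $\mathcal B$, one more iteration has an increment in $[1,2]^d$ with probability at least $c$. The chain is then at a point $\zeta\in\mathbf 1+\mathcal K$ with $|\zeta|\le C\sqrt u$.

For $\zeta'\in\mathbf 1+\mathcal K$, the cube $\zeta'+[-\frac12,\frac12]^d$ lies in $\mathcal B$. By (9), $P$ has a density component at least $c$ between any two points of this cube. For a Gibbs version, this uses the fact that the intermediate point lies in the same cube.

Take $k=\lceil C_3\sqrt u\rceil$ and $\zeta_i:=\zeta+(i/k)(\mathbf 1-\zeta)\in\mathbf 1+\mathcal K$. Here $C_3$ is large enough that $|\zeta_{i+1}-\zeta_i|\le1/4$ for every possible $\zeta$. Passing successively through the cubes $\zeta_i+[-\frac14,\frac14]^d$ gives $P^k(\zeta,\cdot)\ge e^{-Ck}\chi$. The lemma follows with $k_u=k+2$. ∎

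### D. Arbitrary initial points

**Lemma 14.** *Fix $x\in\mathcal D$, and let $j:=\lceil\exp(u^{1/4})\rceil$. For large $u$, there is a probability measure $\rho_u$ carried by $L_u$ such that*
$$\rho_u\le C_xj^2\pi,\qquad\|\delta_xP^j-\rho_u\|\le C_x\exp(-cu^{1/4}).$$

*Proof.* **Domination.** Let $\lambda_i^E$ be the law of the state after $i$ moves, restricted to the event that the spaces $E_m$ of the accepted moves span $E$. Let $\pi_E$ be the finite measure with density $\pi$ on $x+E$, with the convention $\pi_{\{0\}}=\pi(x)\delta_x$.

A move with $E_m\subset E$ preserves $\pi_E$, by detailed balance. Otherwise $E_m\cap E=\{0\}$. In that case the rejected part of $\pi_E$ is at most $\pi_E$. The accepted part has density $\pi(x')p_m(x',y)\le C\pi(y)$ on $x+E+E_m$, where $x'$ is the unique point of $(x+E)\cap(y+E_m)$. Induction on $i$ gives
$$\lambda_i^E\le\frac{Ci}{\pi(x)}\pi_E\quad\text{if $E$ is one block},\qquad\lambda_i^{\mathbb R^d}\le\frac{Ci^2}{\pi(x)}\pi.\tag{12}$$

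**Localization.** Write $\lambda$ for $\lambda_i^{\mathbb R^d}$ after $j$ iterations, so that $i\le2j$. By (12) and (8), the points accepted at any one move add at most $C_xj^2e^{-c|\eta(y)|^2}$ to the density of this component. The density of $\lambda$ is therefore at most
$$C_xj^3\min\{e^{-c|y|},e^{-c|\eta(y)|^2}\}.$$
Hence $\lambda(L_u^c)\le C_xj^3\exp(-cu^{1/3})$.

**Missing mass.** We claim that $1-\lambda(\mathcal D)\le C_xj^{-c}$. For a joint version, the left-hand side is $(1-a(x))^j$, and the claim is clear.

For a Gibbs version, let $a_R$ and $a_O$ be the mean acceptance probabilities of the two blocks. Let $Y$ be the chain on $x+E$, with $E$ the $O$-block, that starts at $x$ and makes only $O$-moves. Given $Y$, let the $B_i$ be independent Bernoulli variables with parameters $a_R(Y_i)$. The probability that the Gibbs sampler accepts no $R$-move in $j$ iterations equals $\mathbb P(B_0=\dots=B_{j-1}=0)$.

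The chain $Y$ leaves $x$ at a geometric time with parameter $a_O(x)>0$. The law of the point it reaches is at most $C_x\pi_E$. By (8), this law gives mass at most $C_xe^{-cL^2}$ to $\{|\eta|>L\}$. By (10), $a_R\ge e^{-C_4L^2}$ on $\{|\eta|\le L\}$ for $L\ge1$. Apply Lemma 8 to the stationary version of $Y$, whose law is proportional to $\pi_E$. This yields
$$\mathbb P(B_0=\dots=B_{j-1}=0)\le(1-a_O(x))^{\lfloor j/2\rfloor}+C_xe^{-cL^2}+C_xe^{C_4L^2}\frac{\ln j}j.$$
The choice $C_4L^2=\frac12\ln j$ gives the bound $C_xj^{-c}$. The event that no $O$-move is accepted is handled by exchanging the blocks and using $B_1,\dots,B_j$. This proves the claim.

Finally, let $\rho_u$ be the normalized restriction of $\lambda$ to $L_u$. ∎

### E. Conclusion

Apply Lemma 9 to $\tilde P=P^{k_u}$, $G=G_u$ and $G'=L_u$. By Lemma 13, we can take $\varepsilon=\exp(-u-Cu^{5/6})$. Since total variation distances are nonincreasing in time, for all $n\ge1$,
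$$\int_{G_u}\int_{L_u}\|\delta_yP^n-\delta_{y'}P^n\|\,\pi(dy')\pi(dy)\le\epsilon_{u,n}:=e^{u+Cu^{5/6}}\,\frac{1+\ln n}n.\tag{13}$$
For $n<k_u$ this bound is trivial.

Let $\phi$ be bounded, vanish outside $G_u$, and satisfy $\pi(\phi)=0$. For bounded $\phi'$, subtracting the mean of $P^n\phi'$ over $L_u$ does not change $\pi(\phi P^n\phi')$. Since $\pi(L_u)\to1$, (13) implies
$$|\pi(\phi\,P^n\phi')|\le C\|\phi\|_\infty\|\phi'\|_\infty\,\epsilon_{u,n}.\tag{14}$$

Fix $\delta\in(0,1/2)$. For a time horizon $N$, set
$$u:=(1-\delta)\ln N,\qquad u':=(1+\delta)c_\star^{-1}\ln N,$$
$$G:=G_u,\qquad F:=F_{u'},\qquad W:=\mathcal D\setminus(G\cup F).$$
These three sets partition $\mathcal D$, and $\epsilon_{u,N}=N^{-\delta+o(1)}$.

Let $\mathcal E_N$ be the event that an accepted move starts or ends in $F$ during the first $N$ iterations. There are at most $2N$ moves, each satisfying detailed balance. By Lemma 12,
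$$\mathbb P_\pi(\mathcal E_N)\le4N\max_m\int_Fa_m\,d\pi\le N^{-\delta+o(1)}.\tag{15}$$

**Proof of (i).** Take $j=N^{o(1)}$ and $\rho_u$ from Lemma 14. Then $\|\delta_xP^j-\rho_u\|=o((\ln N)^{-\beta})$. By (13),
$$\|\rho_uP^N-\pi\|\le\pi(G^c)+C_xj^2\epsilon_{u,N}.$$
Since $\rho_u(F)=0$, we also have
$$\|\rho_uP^N-\pi\|\ge\pi(F)-\rho_uP^N(F)\ge\pi(F)-C_xj^2\,\mathbb P_\pi(\mathcal E_N).$$
By Lemma 11 and (15), every limit point of $(\ln N)^\beta\,\mathrm{TV}_{N+j}(x)$ lies between $c_\star^\beta(1+\delta)^{-\beta}\nu(1)$ and $(1-\delta)^{-\beta}\nu(1)$. For large $N$ we have $\mathrm{TV}_{2N}\le\mathrm{TV}_{N+j}\le\mathrm{TV}_N$. Letting $\delta\to0$ proves (i).

**Proof of (ii).** We treat, more generally, an admissible sequence $(h_N)$ with limit $h$ and with $\pi(h_N)=0$. We show that $(\ln N)^\beta S_Nh_N$ is bounded in probability and that, under A3,
$$(\ln N)^\beta S_Nh_N\longrightarrow-\nu(h)\quad\text{in probability.}\tag{16}$$

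It suffices to consider the stationary chain. Indeed, for fixed $k$, the first $k$ terms of the average are negligible, and the law of the remaining path is within $\mathrm{TV}_k(x)$ of the stationary law. By (i), this distance tends to zero as $k\to\infty$.

Put $\bar h_N:=\pi(h_N\mathbb 1_G)/\pi(G)$ and $\phi:=(h_N-\bar h_N)\mathbb 1_G$, so that
$$h_N=\phi+\bar h_N\mathbb 1_G+h_N\mathbb 1_W+h_N\mathbb 1_F.\tag{17}$$
We average the four terms separately.

- The norm $\|\phi\|_\infty$ is at most a power of $\ln N$. Summing the covariances with (14) gives $\mathbb E_\pi(S_N\phi)^2\le N^{-\delta+o(1)}$.
- We have $\bar h_N=-\pi(h_N\mathbb 1_{G^c})/\pi(G)$, so Lemma 11 gives $(\ln N)^\beta\bar h_N\to-(1-\delta)^{-\beta}\nu(h)$. Also $S_N\mathbb 1_G\to1$ in $L^1$.
- By Lemma 11 applied to $|h_N|$,
$$\limsup_N\,(\ln N)^\beta\,\mathbb E_\pi|S_N(h_N\mathbb 1_W)|\le\big((1-\delta)^{-\beta}-c_\star^\beta(1+\delta)^{-\beta}\big)\nu(|h|).$$
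- The average $S_N(h_N\mathbb 1_F)$ vanishes outside an event of probability at most $\pi(F)+\mathbb P_\pi(\mathcal E_N)$, which tends to zero.

This proves boundedness in probability. Under A3 we have $c_\star=1$, so the bound on the third term is $O(\delta)$. Markov's inequality and $\delta\to0$ give (16).

**Proof of (iii).** We may assume $\pi(h)=0$. Insert (17), with $h_N=h$, in the first factor of $\pi(h\,P^Nh)$.

- The first term is at most $N^{-\delta+o(1)}$ in absolute value, by (14).
- The second equals $-\bar h_N\,\pi(\mathbb 1_{G^c}P^Nh)=O((\ln N)^{-2\beta})$.
- The third is at most $\|h\|_\infty^2\pi(W)=(O(\delta)+o(1))(\ln N)^{-\beta}$ in absolute value.
- Outside $\mathcal E_N$, $\theta^0\in F$ implies $\theta^N=\theta^0$. By (15), the fourth term is $\pi(h^2\mathbb 1_F)+O(N^{-\delta/2})$.

By Lemma 11, $(\ln N)^\beta\pi(h^2\mathbb 1_F)\to(1+\delta)^{-\beta}\nu(h^2)$. Letting $\delta\to0$ completes the proof. ∎

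## VIII. Proofs of Theorem 5 and Corollary 7

### A. Detailed proof of Theorem 5

**Minorization.** The truncated drifts are bounded on $\mathcal D$. The proofs of (9) and (12) do not use the form of the drift, so both remain valid. Applying (9) to each move of an iteration gives
$$P(x,dy)\ge c\,\mathbb 1_{[1,2]^d}(y-x)\,dy\qquad\text{for all }x\in\mathcal D.\tag{18}$$
In particular, from any point, all moves of an iteration are accepted with probability at least $c$.

**Contraction.** We use the smoothing method of [16], with a one-sided kernel to respect the constraints. Let $\Theta$ be a smooth probability density supported in $[1,2]^d$. For bounded $h$, extended by zero outside $\mathcal D$, put
$$\tilde h(x):=\int\Theta(y-x)h(y)\,dy,\qquad \mathcal V:=P(h^2)-(Ph)^2.$$
For $x\in\mathcal D$,
$$\tilde h(x)-Ph(x)=\int\Theta(y-x)\big(h(y)-Ph(x)\big)dy,$$
$$\nabla\tilde h(x)=-\int\nabla\Theta(y-x)\big(h(y)-Ph(x)\big)dy.$$
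The Cauchy–Schwarz inequality and (18) give $|\tilde h-Ph|^2+|\nabla\tilde h|^2\le C\mathcal V$ on $\mathcal D$.

The density (3) is log-concave. Every log-concave probability measure satisfies a Poincaré inequality [18]: $\mathrm{Var}_\pi(\phi)\le C_\pi\,\pi(|\nabla\phi|^2)$ for all bounded smooth $\phi$, with $C_\pi<\infty$. Hence
$$\mathrm{Var}_\pi(Ph)\le2\mathrm{Var}_\pi(\tilde h)+2\pi(|\tilde h-Ph|^2)\le C_5\,\pi(\mathcal V).$$
By invariance, $\pi(\mathcal V)=\mathrm{Var}_\pi(h)-\mathrm{Var}_\pi(Ph)$. This gives the contraction with factor $\varrho_0^2:=C_5/(1+C_5)$. It extends to $L^2(\pi)$ by density.

**Total variation.** By (12), $\delta_xP^n$ is the sum of a measure of mass at most $(1-c)^n$ and a measure $\phi\pi$ with $\pi(\phi)\le1$ and $0\le\phi\le Cn^2/\pi(x)$. In particular $\pi(\phi^2)\le Cn^2/\pi(x)$. The contraction and the Cauchy–Schwarz inequality give
$$\mathrm{TV}_{2n}(x)\le(1-c)^n+Cn\,\pi(x)^{-1/2}\varrho_0^n.$$
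As $\pi$ is bounded, the stated bound follows for some $\varrho\in[\varrho_0,1)$.

**Central limit theorem.** The contraction shows that the stationary chain is ergodic. It also shows that $\phi:=\sum_{n\ge0}P^n(h-\pi(h))$ converges in $L^2(\pi)$ and solves $\phi-P\phi=h-\pi(h)$. Under these two conditions, the Gordin–Lifšic theorem [19] gives the stationary central limit theorem, with $\varsigma^2(h)=\pi(\phi^2)-\pi((P\phi)^2)$. It extends to every initial point as in the proof of Theorem 2(ii). ∎

### B. Detailed proof of Corollary 7

Let $\xi\in\mathbb R$, let $\tau_N\downarrow0$, and set
$$r_N:=r_\alpha+\xi\tau_N,\qquad h_N:=\mathbb 1\{R_t\le r_N\}-\pi(R_t\le r_N).$$
By the definition of the empirical quantile,
$$\{\hat r_{\alpha,N}\le r_N\}=\{\tau_N^{-1}S_Nh_N\ge-\xi\psi_t(r_\alpha)+o(1)\},\tag{19}$$
where the $o(1)$ term is deterministic.

**Original samplers.** Take $\tau_N=(\ln N)^{-\beta}$. Since $\nu(R_t=r_\alpha)=0$, the sequence $(h_N)$ is admissible with limit $h_\alpha$. By (16), the probability of (19) tends to one if $\xi\psi_t(r_\alpha)>\nu(h_\alpha)$, and to zero if $\xi\psi_t(r_\alpha)<\nu(h_\alpha)$. This is the stated convergence.

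Suppose that $t$ is the only day with $Z_t=z$. Given $R$, the intensities are independent under $\pi$. Integrating them out of (3) and (6) shows that the ratio of the marginal densities of $R_t$ under $\nu$ and under $\pi$ is proportional to
$$r\mapsto\Big(\int_0^\infty y^z\exp\big(-y+\lambda_O\min\{y,\ 2\Phi_t^Zr-y\}\big)\,dy\Big)^{-1}.$$
This function is strictly decreasing. Hence $\nu(R_t\le r_\alpha)>\alpha\,\nu(1)$, that is, $\nu(h_\alpha)>0$.

**Truncated samplers.** Take $\tau_N=N^{-1/2}$. The contraction in Theorem 5 gives
$$N\,\mathbb E_\pi\big(S_N(h_N-h_\alpha)\big)^2\le C\,\mathrm{Var}_\pi(h_N-h_\alpha)\to0.$$
Thus $\sqrt N S_Nh_N$ converges in law to $\mathcal N(0,\varsigma^2(h_\alpha))$ for the stationary chain, and hence from every initial point. The conclusion follows from (19). ∎
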